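# List-Decodable Subspace Recovery for All Subgaussian Distributions: Dimension Independent Error with Optimal Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ points in $\mathbb R^d$. Only $\alpha n$ of them are samples from a distribution whose covariance is the projector $\Pi_*$ onto an unknown subspace, and the rest are adversarial. Bakshi and Kothari list-decoded $\Pi_*$ to Frobenius error $O(1/\alpha)$, assuming that quadratic forms of the inliers have bounded variance and certifiably bounded higher moments. Many simple subgaussian distributions violate this assumption.

We determine the cost of dimension-independent error for the class of *all* subgaussian distributions. In time $d^{O(\log(1/\alpha))}$ we compute a list that contains a projector with error $O(\sqrt{\log(1/\alpha)})$. We assume no variance bound, no anti-concentration and no sum-of-squares certificate. Both bounds are unconditionally optimal: even error $d^{1/4}/2$ requires lists of size $d^{\Omega(\log(1/\alpha))}$, and lists of size $d^{O(\log(1/\alpha))}$ cannot give error $o(\sqrt{\log(1/\alpha)})$. If linear forms merely have bounded moments of every order, polynomial-size lists do not exist even for $\alpha=1/4$.

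The main step is to show that $O(\log d)$ verified inliers, however small $\alpha$ is, suffice to compute a single estimate with dimension-independent error in time $\mathrm{poly}(d/\alpha)$. The proof uses a Hanson–Wright inequality with a random center, which holds for every subgaussian vector.

## 1 Introduction

Suppose that a small minority of a data set was drawn from an isotropic distribution on a subspace $V_*\subseteq\mathbb R^d$, and that an adversary wrote everything else. The adversary can plant decoy subspaces, so the most we can ask for is a list of candidates. What must we know about the minority to guarantee that one candidate is within a *constant* Frobenius distance of $V_*$, whatever the dimension?

Bakshi and Kothari [BK21] gave the first such guarantee. They discovered that anti-concentration, on which earlier list-decoding algorithms relied [KKK19, RY20], can be replaced by concentration of quadratic forms. They assume
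$$\mathrm{Var}(x^\top Qx)\le C\|Q\|_F^2\quad\text{for all }Q,\tag{1}$$
together with sum-of-squares (SoS) certificates for higher moments of $x^\top Qx$. They suggest that this may be the right hypothesis for the problem.

Condition (1) expresses approximate independence, and light tails do not imply it. Split the coordinates into $\sqrt d$ equal blocks, switch each block on with probability $1/2$, and fill the active blocks with random signs. This block-sparse vector is subgaussian, yet (1) fails by a factor of order $\sqrt d$. It is not anti-concentrated either.

We show that subgaussian tails alone suffice, and we find exactly what they cost.

### 1.1 Our Results

We work in the model of [BK21], with $d\ge2$ and $\alpha\le1/2$.

**Model 1.1.** Let $\mathcal D$ have mean $0$ and covariance $\Pi_*$, the projector onto a subspace $V_*$ of unknown dimension $r$. A sample from $\mathrm{Sub}_{\mathcal D}(\alpha,\Pi_*)$ consists of $\alpha n$ independent draws from $\mathcal D$, indexed by an unknown set $\mathcal I$, and $(1-\alpha)n$ arbitrary points that may depend on them.

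For $K\ge1$, we call $\mathcal D$ *$K$-subgaussian* if $\Pr[|\langle x,v\rangle|>Ks]\le2e^{-s^2/2}$ for all unit vectors $v$ and all $s\geq 0$.

**Theorem 1.2 (Main theorem).** Let $\mathcal D$ be $K$-subgaussian. There is an algorithm that takes $\alpha$, $K$ and $n\ge K^4d^{O(\log(1/\alpha))}$ points from $\mathrm{Sub}_{\mathcal D}(\alpha,\Pi_*)$, and outputs a list $\mathcal L$ of $d^{O(K^2\log(1/\alpha))}$ projectors in time $|\mathcal L|\cdot\mathrm{poly}(n)$. With probability at least $0.99$, some $\hat\Pi\in\mathcal L$ satisfies
$$\|\hat\Pi-\Pi_*\|_F\le O\big(K^5\sqrt{\log(1/\alpha)}\big).$$

Our lower bounds apply to every algorithm that succeeds with probability $0.9$, with any running time and any $n\ge4/\alpha$.

**Theorem 1.3 (Optimality).**

1. Fix $K\ge2$ and $\alpha\le1/8$, and let $d$ be large. Error $d^{1/4}/2$ for all $K$-subgaussian inliers requires lists of size $d^{\Omega(K^2\log(1/\alpha))}$.
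2. For every $A$ there is $c>0$ such that the following holds for small $\alpha$ and $d\geq d_0(A,\alpha)$. Lists of size $d^{A\log(1/\alpha)}$ cannot guarantee error $c\sqrt{\log(1/\alpha)}$ for all $2$-subgaussian inliers.

So the exponent in Theorem 1.2 is optimal in both $K$ and $\alpha$. At that exponent, the error is optimal in $\alpha$.

**Recovery from few verified points.** Theorem 1.2 comes from a fixed polynomial time algorithm in a semi-verified model in the spirit of [CSV17]. A *verified point* is an independent, uniformly random index in $\mathcal I$, supplied on request. The algorithm also works under the following weakening of (1), which involves only fourth moments.

**Definition 1.4.** For $\kappa\ge1$, the distribution $\mathcal D$ has *$\kappa$-bounded residual variance* if $x\sim\mathcal D$ can be coupled with a random matrix $\Gamma$ so that $0\preceq\Gamma\preceq\kappa\Pi_*$, $\mathbb E\,\Gamma=\Pi_*$, and
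$$\mathbb E\langle xx^\top-\Gamma,Q\rangle^2\le2\kappa^2\|Q\|_F^2\quad\text{for all }Q.$$

Condition (1) is the case $\Gamma=\Pi_*$. The definition therefore covers the distributions of [BK21] and, by [Let26], all log-concave ones. Lemma 6.1 shows that it also covers every subgaussian distribution.

**Theorem 1.5.** In each case below there is a $\mathrm{poly}(n)$ time algorithm that outputs one projector $\hat\Pi$ and succeeds with probability at least $0.99$.

- **(a)** $\mathcal D$ is $K$-subgaussian, $p\ge1$ is an integer, and $n\ge CK^4p(d+1)^{2p}\log(d)/\alpha$. The algorithm uses $O(K^2\log d)$ verified points, and $\|\hat\Pi-\Pi_*\|_F\le O(K^5\sqrt p\,\alpha^{-1/(2p)})$.
- **(b)** $\mathcal D$ has $\kappa$-bounded residual variance and $n\ge C\kappa^2d^2\log(d)/\alpha$. The algorithm uses $O(\kappa\log d)$ verified points, and $\|\hat\Pi-\Pi_*\|_F\le O(\kappa^{5/2}/\sqrt\alpha)$.

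The number of verified points does not depend on $\alpha$. On their own, these points span only $O(\log d)$ dimensions of $V_*$. One can guess $T$ verified points at the price of a list of size $O(\alpha^{-T})$, so Theorem 1.3 shows that the number in (a) is optimal.

**Short lists.** The list can be shortened whenever the inliers avoid subspaces of large codimension in $V_*$. Call $\mathcal D$ *$(\tau,\delta)$-spread* if $\Pr[x^\top Qx\le\delta\,\mathrm{tr}\,Q]\le\alpha/20$ for all $0\preceq Q\preceq\Pi_*$ with $\mathrm{tr}\,Q>\tau$. No certificate of this property is needed.

**Corollary 1.6.** If $\mathcal D$ is also $(\tau,\delta)$-spread, the list in Theorem 1.2 can be reduced to at most $2/\alpha$ projectors, with error $O(K^5\sqrt{\log(1/\alpha)/\delta}+\sqrt\tau)$.

Product distributions with subgaussian coordinates are $(O(K^4\log(1/\alpha)),1/2)$-spread, by the Hanson–Wright inequality [RV13]. For the hypercube we thus get $2/\alpha$ candidates and error $O(\sqrt{\log(1/\alpha)})$.

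**Bounded moments are not enough.** One might hope to replace subgaussianity by hypercontractivity of linear forms, or to push the error in Theorem 1.5(b) to zero. Neither is possible with polynomial-size lists.

**Theorem 1.7.** Let $\alpha=1/4$. Consider inliers with $\|\langle x,v\rangle\|_{L^q}\le C^q\|v\|_2$ for all $q\ge 1$ and all $v$, where $C$ is a suitable absolute constant. For infinitely many $d$, error $d^{1/4}/2$ requires lists of size $d^{\Omega(\log d)}$. If (1) is assumed as well, error $1/2$ still requires lists of size $d^{\Omega(\log d)}$.

**Discussion and comparison with prior works.** Under its hypotheses, [BK21] gets error $O(1/\alpha)$ and $O(1/\alpha)$ candidates in time $\mathrm{poly}(d/\alpha)$. Diakonikolas, Kane, Lee, Pensia and Pittas [DKLPP23] give a spectral algorithm for general covariances with relative Frobenius error $\tilde O(\alpha^{-4})$. Their analysis also uses (1). Ivkov and Kothari [IK22] recover the subspace exactly in time $d^{\mathrm{poly}(1/\alpha)}$, assuming certifiable anti-concentration and certifiably hypercontractive quadratic forms. Anti-concentration certificates of quasi-polynomial size are known for certain non-Gaussian distributions [BKRTV24].

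None of these results covers the block-sparse example. Theorem 1.2 covers every subgaussian distribution, has exponentially smaller error than [BK21] as a function of $1/\alpha$, and remains quasi-polynomial when $\alpha=1/\mathrm{poly}(d)$. Its exponent depends on $\alpha$, which Theorem 1.3 shows to be unavoidable. We do not treat general covariances, and we have not optimized the power of $K$ in the error.

### 1.2 Related Work

Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] used Talagrand's comparison theorem to certify the moments of *linear* forms of every subgaussian vector. Theorem 1.7 shows that such bounds, up to any fixed order and with unspecified constants, cannot suffice here. We use two stronger comparison results: van Handel's convex-order theorem [vH25], and the coupling with which Hua, Song and Tudose [HST26] solved Talagrand's convexity problem. Lemma 6.1 is a short consequence of their work.

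Semi-verified learning and its connection to list decoding are due to Charikar, Steinhardt and Valiant [CSV17]. Guessing inliers goes back to RANSAC [FB81], which needs about $r$ of them. The trade-off $\alpha^{-1/(2p)}$ is familiar from list-decodable mean estimation [KS17, DKS18]. Our descent step is analyzed like the randomized Kaczmarz method [SV09]. Our lower bounds follow the indistinguishability argument of [KKK19]. The moment computation for Theorem 1.7 uses self-dual codes, as in the invariant theory of Clifford groups [NRS01].

## 2 Technical Overview

**A hidden label for each inlier.** Under (1), $xx^\top$ equals $\Pi_*$ plus noise of bounded covariance. This fails for the block-sparse vector. It becomes true again if $\Pi_*$ is replaced by the projector onto the active blocks.

Lemma 6.1 says that every subgaussian vector has this structure: $xx^\top=\Gamma+Z$, where $0\preceq\Gamma\preceq O(K^2)\Pi_*$ and $Z$ obeys the Hanson–Wright inequality. We call $\Gamma$ the *label* of $x$. The matrix $xx^\top$ has operator norm about $r$, while $\Gamma$ has bounded norm. So the labels of $O(\log d)$ inliers already average to nearly $\Pi_*$.

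**Computing labels.** The true labels depend on $\mathcal D$ and cannot be observed. However, the weighted point sets that admit such a decomposition form a convex cone. We choose labels for the whole corrupted sample by a semidefinite program that rewards labeled weight and charges for the size of the residuals. An optimal solution labels almost all inliers, since otherwise we could add the missing ones with their true labels. The computed labels may be far from the true ones, but their average over the inliers is nearly correct.

**From bounded angles to Frobenius error.** Averaging $O(\log d)$ verified labels gives a subspace whose principal angles with $V_*$, with a few exceptions, are bounded away from $\pi/2$. Its Frobenius error may still be of order $\sqrt d$. Further averaging would need $\mathrm{poly}(d)$ verified points.

We switch to stochastic gradient descent on a matrix $B$ whose kernel is the current estimate. The gradient $Bxx^\top$ is replaced by $B\Gamma$. Before each step we relabel the sample under the extra constraint $\mathrm{tr}(B\Gamma B^\top)\le2\|Bx\|_2^2$. This makes the noise in the gradient proportional to the current error. Each verified point then reduces the expected squared error by a constant factor, until a dimension-independent floor is reached.

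## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $P^\perp=I-P$ for a projector $P$. The letter $G$ denotes a standard Gaussian vector or the corresponding indeterminate. We write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. We count arithmetic operations and, as is customary, treat semidefinite programs of polynomial size as exactly solvable.

A *pseudo-expectation* of degree $2t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ with $\tilde{\mathbb E}1=1$ that is nonnegative on squares. If $\deg f^{2p}\le 2t$, then
$$(\tilde{\mathbb E}f)^{2p}\le\tilde{\mathbb E}f^{2p}.\tag{2}$$
Indeed, $z^{2p}-a^{2p}-2pa^{2p-1}(z-a)$ is a nonnegative univariate polynomial, hence a sum of squares. Substitute $z=f$ and $a=\tilde{\mathbb E}f$.

**Fact 3.1** ([vH25, Theorem 1.1]). There is an absolute constant $c_0\ge1$ such that every centered $K$-subgaussian vector $x$ satisfies $x\le_{cx}c_0KG$.

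**Fact 3.2** ([HST26, Proposition 3.3]). Let $X$ be centered and finitely supported, with $X\le_{cx}G/2$. There is a coupling with $\mathbb E[G\mid X]=X$ in which every conditional law of $G$ given $X$ has a log-concave density with respect to the standard Gaussian measure.

By the Brascamp–Lieb inequality [BL76], each such conditional law has covariance at most $I$.

**Fact 3.3** (Gaussian Hanson–Wright inequality, see [RV13]). For symmetric $Q$ and $p\ge1$, we have $\|G^\top QG-\mathrm{tr}\,Q\|_{L^{2p}}\le C_1(\sqrt p\|Q\|_F+p\|Q\|)$, where $C_1\ge2$ is an absolute constant.

**Fact 3.4** (Matrix Bernstein inequality [Tro12]). Let $Y_1,\dots,Y_m$ be i.i.d. positive semidefinite $N\times N$ matrices with $\mathbb EY_1\preceq I$ and $\|Y_1\|\le a$, where $a\ge1$. If $m\ge Ca\log(2N)$, then $\|\frac1m\sum_jY_j-\mathbb EY_1\|\le0.01$ with probability at least $0.999$.

## 4 Subspace Recovery from Few Verified Points

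We prove both parts of Theorem 1.5 together. In case (a) put $\kappa=4c_0^2K^2$, and in case (b) put $p=1$. Define
$$\varepsilon=\frac{10^{-4}}\kappa,\qquad R=2C_1\kappa\sqrt p\Big(\frac2{\alpha\varepsilon}\Big)^{1/(2p)},\qquad |||Q|||=R\|Q\|_F+R^2\|Q\|.$$
We will obtain error $O(\kappa R)=O(\kappa^{5/2}\sqrt p\,\alpha^{-1/(2p)})$, which is the bound claimed in both cases.

For each point $x$ we define a convex cone $\mathcal C(x)$ of triples $(w,\Gamma,M)$. Here $w\ge0$ is a weight, the symmetric matrix $\Gamma$ is a weighted label, and $M\succeq0$ is an $N\times N$ cost matrix.

- **Case (a).** Let $\psi(G)$ be the vector of orthonormal Hermite polynomials of degree at most $2p$ on $\mathbb R^d$, so $N=\binom{d+2p}{2p}$. The triple belongs to $\mathcal C(x)$ if some linear functional $\Phi$ on polynomials of degree at most $4p$ satisfies
$$\Phi(1)=w,\qquad\Phi(\psi\psi^\top)=M\succeq0,\qquad\kappa\,\Phi(GG^\top-I)=wxx^\top-\Gamma.$$
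- **Case (b).** Let $N=d^2$ and $z=\mathrm{vec}(wxx^\top-\Gamma)$. The triple belongs to $\mathcal C(x)$ if
$$\begin{pmatrix}w&z^\top\\ z&2\kappa^2M\end{pmatrix}\succeq0.$$

Given a $d\times d$ matrix $B$, let $\mathcal A_B$ be the following semidefinite program:
$$\text{maximize }\ \frac1n\sum_iw_i-\frac\varepsilon2\Lambda\quad\text{subject to}\quad
\left\{\begin{aligned}
&(w_i,\Gamma_i,M_i)\in\mathcal C(x_i),\quad w_i\le1&&\forall i,\\
&0\preceq\Gamma_i\preceq\kappa w_iI&&\forall i,\\
&\mathrm{tr}(B\Gamma_iB^\top)\le2w_i\|Bx_i\|_2^2&&\forall i,\\
&\textstyle\frac1n\sum_iM_i\preceq\Lambda I.
\end{aligned}\right.$$

> **Algorithm 4.1.**
>
> **Given:** points $x_1,\dots,x_n$ and access to verified points.
>
> **Operation:**
> 1. Solve $\mathcal A_0$. Request $T_1=\lceil C\kappa\log(2d)\rceil$ verified points and average their labels $\Gamma_i$. Let $P$ project onto the eigenvectors of this average with eigenvalue at least $1/2$.
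> 2. Let $\mathcal B=\{B:\ PB=0,\ BP^\perp=P^\perp,\ \|BP\|\le2\}$, and start from $B=P^\perp$.
> 3. Repeat $T_2=\lceil128\kappa\ln d\rceil$ times: solve $\mathcal A_B$, request a verified point $i$, and replace $B$ by the element of $\mathcal B$ nearest in Frobenius norm to $B-\frac1{8\kappa}B\Gamma_i$.
>
> **Output:** the projector onto $\ker B$.

The set $\mathcal B$ is convex, and its elements have operator norm at most $3$. Projecting onto it amounts to clipping the singular values of one block. Since $n\ge N$, the algorithm runs in time $\mathrm{poly}(n)$.

### 4.1 Analysis of Algorithm 4.1

The inliers enter the analysis only through the following lemma, proved in Section 6.

**Lemma 4.2 (Regular samples).** Suppose $|\mathcal I|\ge C\kappa^2N\log N$. With probability at least $0.996$, there are triples $(1,\Gamma_i^*,M_i^*)\in\mathcal C(x_i)$ for $i\in\mathcal I$, with $0\preceq\Gamma_i^*\preceq\kappa\Pi_*$, and a set $\mathcal I_0\subseteq\mathcal I$ of size at least $(1-\varepsilon)|\mathcal I|$, such that
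$$\frac1{|\mathcal I|}\sum_{\mathcal I_0}M_i^*\preceq2I,\qquad 0.99\,\Pi_*\preceq\bar\Gamma^*:=\frac1{|\mathcal I|}\sum_{\mathcal I}\Gamma_i^*\preceq1.01\,\Pi_*,\qquad\frac1{|\mathcal I|}\sum_{\mathcal I}x_ix_i^\top\preceq2\Pi_*.$$

For the rest of this section, fix a sample with these properties. Write $\ell(B)=\|B\Pi_*\|_F$. For an optimal solution of $\mathcal A_B$, write $\bar\Gamma=\frac1{|\mathcal I|}\sum_{\mathcal I}\Gamma_i$.

**Lemma 4.3 (The mean label).** If $\|B\|\le3$, then $\bar\Gamma-\bar\Gamma^*=E+F_1-F_2+F_3-F_4$, where $E$ is symmetric, each $F_j\succeq0$, and:

1. $|\langle E,Q\rangle|\le|||Q|||$ for every symmetric $Q$.
2. For $j=1,2$, we have $\|F_j\|\le2\varepsilon\kappa$ and $\mathrm{tr}(BF_jB^\top)\le4\ell(B)^2$.
3. For $j=3,4$, we have $\|F_j\|\le\kappa$ and $\mathrm{tr}(BF_jB^\top)\le3R\ell(B)+9R^2$. If $B=0$, then $F_3=F_4=0$.

It yields one lemma for each phase of the algorithm. Put $b=4\cdot10^4R^2$.

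**Lemma 4.4 (Initialization).** With probability at least $0.999$ over Step 1, there is $B_*\in\mathcal B$ with $\ell(B_*)^2\le b$ and $\|P^\perp-B_*\|_F^2\le2d$, such that every $B\in\mathcal B$ satisfies
$$\|B-B_*\|_F\le2\ell(B)+6\sqrt b,\qquad\|\Pi_{\ker B}-\Pi_*\|_F^2\le2\ell(B)^2+b.\tag{3}$$

**Lemma 4.5 (Descent).** On the event of Lemma 4.4, for every $B\in\mathcal B$, an optimal solution of $\mathcal A_B$ satisfies
$$\langle B\bar\Gamma,B-B_*\rangle\ge\tfrac12\ell(B)^2-O(\kappa^2R^2),\qquad\frac1{|\mathcal I|}\sum_{\mathcal I}\|B\Gamma_i\|_F^2\le4\kappa\,\ell(B)^2.$$

*Proof of Theorem 1.5.* Let $\eta=1/(8\kappa)$, and let $B'$ be the iterate after $B$. The verified index is uniform in $\mathcal I$ and independent of the current labels. Projection onto $\mathcal B$ does not increase the distance to $B_*$. By Lemma 4.5, conditionally on $B$,
$$\mathbb E\|B'-B_*\|_F^2\le\|B-B_*\|_F^2-\eta\,\ell(B)^2+4\kappa\eta^2\ell(B)^2+O(\eta\kappa^2R^2).$$
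We have $4\kappa\eta^2=\eta/2$, and (3) gives $\ell(B)^2\ge\frac18\|B-B_*\|_F^2-9b$. Hence
$$\mathbb E\|B'-B_*\|_F^2\le\Big(1-\frac\eta{16}\Big)\|B-B_*\|_F^2+O(\eta\kappa^2R^2).$$
Since $(1-\eta/16)^{T_2}\le1/d$, the last iterate has $\mathbb E\|B-B_*\|_F^2=O(\kappa^2R^2)$. By Markov's inequality, with probability $0.999$,
$$\ell(B)\le\|B-B_*\|_F+\sqrt b=O(\kappa R).$$
The second bound in (3) finishes the proof. ∎

*Proof of Theorem 1.2.* Take $p=\lceil\ln(1/\alpha)\rceil$ and $T=T_1+T_2=O(K^2\log d)$. Run Algorithm 4.1, answering each request with a uniformly random index in $[n]$. With probability $\alpha^T$ all the answers lie in $\mathcal I$, and given this they are distributed as verified points. On a regular sample, one run therefore succeeds with probability at least $0.99\,\alpha^T$. Output the results of $\lceil10\alpha^{-T}\rceil=d^{O(K^2\log(1/\alpha))}$ independent runs. ∎

*Proof of Corollary 1.6.* Let $m$ be the square of the error bound in Theorem 1.2, and let $\Pi_0\in\mathcal L$ meet that bound. Every projector $\Pi$ satisfies
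$$\|\Pi-\Pi_*\|_F^2=\mathrm{tr}(\Pi^\perp\Pi_*)+\mathrm{tr}(\Pi\,\Pi_*^\perp)=2\,\mathrm{tr}(\Pi^\perp\Pi_*)+\mathrm{rank}\,\Pi-r.\tag{4}$$
In particular $\mathrm{rank}\,\Pi_0\le r+m$. Say that $\Pi$ *covers* $x$ if $\|\Pi^\perp x\|_2^2\le8m$. By regularity and Markov's inequality, $\Pi_0$ covers at least $3/4$ of the inliers.

Scan $\mathcal L$ in order of increasing rank. Keep a projector if it covers at least $\alpha n/2$ points not covered by those already kept. At most $2/\alpha$ are kept.

If $\Pi_0$ is rejected, the projectors kept earlier cover a quarter of the inliers. So one of them, $\Pi$, covers an $\alpha/8$ fraction of the inliers and has rank at most $r+m$. Quadratic threshold functions have VC dimension $O(d^2)$, and $|\mathcal I|\ge Cd^2/\alpha^2$. By uniform convergence, which fails with probability at most $0.001$, $\Pi$ covers $\mathcal D$-mass greater than $\alpha/20$. Spreadness, applied to $Q=\Pi_*\Pi^\perp\Pi_*$, gives $\mathrm{tr}\,Q\le\max(\tau,8m/\delta)$. Now apply (4). ∎

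### 4.2 Proof of Lemma 4.3

**Costs control residuals.** For each symmetric $Q$ there is a vector $c_Q$ with $\|c_Q\|_2^{1/p}\le C_1\kappa(\sqrt p\|Q\|_F+p\|Q\|)$ such that
$$w\,\langle xx^\top-\Gamma/w,\,Q\rangle^{2p}\le c_Q^\top Mc_Q\qquad\text{for all }(w,\Gamma,M)\in\mathcal C(x)\text{ with }w>0.\tag{5}$$
In case (a), let $f=\kappa(G^\top QG-\mathrm{tr}\,Q)$ and let $c_Q$ be the coefficient vector of $f^p$ in the basis $\psi$. Then (5) is (2) for the pseudo-expectation $\Phi/w$. Also $\|c_Q\|_2^{1/p}=\|f\|_{L^{2p}}$, which Fact 3.3 bounds. In case (b), take $c_Q=\sqrt2\kappa\,\mathrm{vec}(Q)$ and use the Schur complement.

**The optimum labels the inliers.** Let
$$J=\{i\in\mathcal I_0:\ \mathrm{tr}(B\Gamma_i^*B^\top)\le2\|Bx_i\|_2^2\}.$$
For each $i\in J$, add $(1-w_i)(1,\Gamma_i^*,M_i^*)$ to the $i$th triple of the optimal solution, and increase $\Lambda$ by $2\alpha$. The result is feasible, because $\mathcal C(x_i)$ is a convex cone and $\frac1n\sum_{\mathcal I_0}M_i^*\preceq2\alpha I$. The objective changes by $\frac1n\sum_J(1-w_i)-\varepsilon\alpha$, which cannot be positive. Also, the zero solution is feasible, so the optimal value is nonnegative. Hence
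$$\frac1{|\mathcal I|}\sum_J(1-w_i)\le\varepsilon,\qquad\Lambda\le\frac2\varepsilon.\tag{6}$$

**Both sets of residuals are small.** If $w_i=0$, then $\Gamma_i=0$. Hölder's inequality, (5), (6) and $\sqrt p\le R$ give
$$\frac1{|\mathcal I|}\sum_{\mathcal I}|\langle w_ix_ix_i^\top-\Gamma_i,Q\rangle|\le\Big(\frac1{\alpha n}\sum_{i\le n}c_Q^\top M_ic_Q\Big)^{\frac1{2p}}\le\Big(\frac2{\alpha\varepsilon}\Big)^{\frac1{2p}}\|c_Q\|_2^{1/p}\le\frac12|||Q|||.\tag{7}$$
In the same way, the true residuals $Z_i=x_ix_i^\top-\Gamma_i^*$ satisfy
$$\frac1{|\mathcal I|}\sum_{\mathcal I_0}|\langle Z_i,Q\rangle|\le\frac12|||Q|||.\tag{8}$$

**The decomposition.** Define
$$|\mathcal I|\,E=\sum_J(\Gamma_i-w_i\Gamma_i^*),\qquad|\mathcal I|\,F_1=\sum_{\mathcal I\setminus\mathcal I_0}\Gamma_i,\qquad|\mathcal I|\,F_2=\sum_J(1-w_i)\Gamma_i^*+\sum_{\mathcal I\setminus\mathcal I_0}\Gamma_i^*,$$
$$|\mathcal I|\,F_3=\sum_{\mathcal I_0\setminus J}\Gamma_i,\qquad|\mathcal I|\,F_4=\sum_{\mathcal I_0\setminus J}\Gamma_i^*.$$
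Since $\Gamma_i-w_i\Gamma_i^*=w_iZ_i-(w_ix_ix_i^\top-\Gamma_i)$, item 1 follows from (7) and (8).

Every label has norm at most $\kappa$. With (6), this gives all the operator norm bounds. The trace bounds in item 2 follow from $F_2\preceq\bar\Gamma^*\preceq1.01\Pi_*$, from $F_1\preceq\bar\Gamma$, and from
$$\mathrm{tr}(B\bar\Gamma B^\top)\le\frac2{|\mathcal I|}\sum_{\mathcal I}\|Bx_i\|_2^2\le4\ell(B)^2.\tag{9}$$

For item 3, let $Q=\Pi_*B^\top B\Pi_*$, so that $\|Q\|_F\le3\ell(B)$ and $\|Q\|\le9$. Take $i\in\mathcal I_0\setminus J$ and put $t_i=\mathrm{tr}(B\Gamma_i^*B^\top)$. Since $Z_i=\Pi_*Z_i\Pi_*$,
$$\mathrm{tr}(B\Gamma_iB^\top)\le2\|Bx_i\|_2^2<t_i\le2\big(t_i-\|Bx_i\|_2^2\big)=2|\langle Z_i,Q\rangle|.$$
Summing and using (8) bounds both traces by $|||Q|||\le3R\ell(B)+9R^2$. Finally, $J=\mathcal I_0$ when $B=0$. ∎

### 4.3 Proof of Lemma 4.4

Apply Lemma 4.3 with $B=0$. Suppose $E$ has $j$ eigenvalues larger than $0.01$ in absolute value. Let $Q$ equal the sign of $E$ on their eigenspaces and zero elsewhere. Item 1 gives $0.01j\le R\sqrt j+R^2$, so $j\le b$. Hence there is a subspace $W$ of codimension at most $b$ on which $|u^\top(\bar\Gamma-\Pi_*)u|\le0.03\|u\|_2^2$.

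Let $\hat\Gamma$ be the average computed in Step 1. Apply Fact 3.4 to the matrices $(\bar\Gamma+I)^{-1/2}\Gamma_i(\bar\Gamma+I)^{-1/2}$. With probability $0.999$, we have $|u^\top(\hat\Gamma-\bar\Gamma)u|\le0.01\,u^\top(\bar\Gamma+I)u$ for all $u$. Then
$$|u^\top(\hat\Gamma-\Pi_*)u|\le0.06\qquad\text{for all unit }u\in W.$$
So unit vectors in $W\cap\mathrm{range}\,P$ have $u^\top\Pi_*u\ge1/3$, and unit vectors in $W\cap\ker P$ have $u^\top\Pi_*^\perp u\ge1/3$. By the min–max principle:

- (i) On $\mathrm{range}\,P$, all but at most $b$ eigenvalues of $P\Pi_*P$ are at least $1/3$.
- (ii) On $\ker P$, all but at most $b$ eigenvalues of $P^\perp\Pi_*^\perp P^\perp$ are at least $1/3$.

**Construction of $B_*$.** Let $u_j$ be an orthonormal eigenbasis for (ii), with eigenvalues $\lambda_j$. Put $q_j=\Pi_*^\perp u_j/\lambda_j$ if $\lambda_j\ge1/3$, and $q_j=u_j$ otherwise. Let $B_*=\sum_ju_jq_j^\top$.

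In both cases $P^\perp q_j=u_j$, so $B_*P^\perp=P^\perp$. For indices of the first kind, $\langle q_j,q_k\rangle=\delta_{jk}/\lambda_j$. The vectors $Pq_j$ are therefore orthogonal, with squared length $1/\lambda_j-1\le2$. For indices of the second kind, $Pq_j=0$. Thus $\|B_*P\|\le\sqrt2$, which gives $B_*\in\mathcal B$ and $\|P^\perp-B_*\|_F^2\le2d$. Only indices of the second kind contribute to $B_*\Pi_*$, so $\ell(B_*)^2\le b$.

**The first bound in (3).** The matrix $\Delta=B-B_*$ satisfies $\Delta=\Delta P$ and $\|\Delta\|\le4$. By (i),
$$\big(\ell(B)+\sqrt b\big)^2\ge\|\Delta\Pi_*\|_F^2=\mathrm{tr}(\Delta P\Pi_*P\Delta^\top)\ge\tfrac13\big(\|\Delta\|_F^2-16b\big).$$
Rearranging gives the claim.

**The second bound in (3).** We have $BB^\top\succeq P^\perp$ and $PB=0$. So the nonzero singular values of $B$ are at least $1$, and $\dim\ker B=\mathrm{rank}\,P$. It follows that $\Pi_{\ker B}^\perp\preceq B^\top B$, and hence $\mathrm{tr}(\Pi_{\ker B}^\perp\Pi_*)\le\ell(B)^2$. By (i), $\mathrm{rank}\,P\le r+b$. Now apply (4). ∎

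### 4.4 Proof of Lemma 4.5

The second inequality follows from $\Gamma_i^2\preceq\kappa\Gamma_i$ and (9).

For the first, write $\ell=\ell(B)$ and $\Delta=B-B_*$. By (3), $\|\Delta\|_F\le2\ell+O(R)$. We expand $\bar\Gamma$ by Lemma 4.3. The main term is
$$\langle B\bar\Gamma^*,\Delta\rangle=\mathrm{tr}(B\bar\Gamma^*B^\top)-\mathrm{tr}(B\bar\Gamma^*B_*^\top)\ge0.99\,\ell^2-1.01\,\ell\sqrt b.$$
Item 1, applied to the symmetric part of $B^\top\Delta$, gives
$$|\langle BE,\Delta\rangle|\le3R\|\Delta\|_F+12R^2.$$
For $F\succeq0$, Cauchy–Schwarz gives $|\langle BF,\Delta\rangle|\le\big(\|F\|\,\mathrm{tr}(BFB^\top)\big)^{1/2}\|\Delta\|_F$. So $F_1$ and $F_2$ together contribute at most
$$2\sqrt{8\varepsilon\kappa}\;\ell\,\|\Delta\|_F\le0.12\,\ell^2+O(R\ell),$$
while $F_3$ and $F_4$ contribute $O\big((\kappa R)^{1/2}(\ell+R)^{3/2}\big)$. Altogether,
$$\langle B\bar\Gamma,\Delta\rangle\ge0.87\,\ell^2-O\big(R\ell+R^2+(\kappa R)^{1/2}(\ell+R)^{3/2}\big).$$
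By Young's inequality, the error term is at most $0.37\,\ell^2+O(\kappa^2R^2)$. ∎

## 5 Lower Bounds on the List Size

**Lemma 5.1.** Let $\mathcal P$ be a distribution, and let $\mathcal D_\omega$ be finitely many inlier distributions with covariances $\Pi_\omega$, such that $\mathcal P\ge2\alpha\mathcal D_\omega$ as measures for every $\omega$. Suppose no matrix is within Frobenius distance $\rho$ of more than a $\gamma$ fraction of the $\Pi_\omega$. Then error $\rho$ requires lists of size at least $1/(2\gamma)$.

*Proof.* The adversary draws $S\sim\mathrm{Bin}(n,2\alpha)$. If $S\ge\alpha n$, it adds $S-\alpha n$ further samples from $\mathcal D_\omega$ and $n-S$ samples from the normalization of $\mathcal P-2\alpha\mathcal D_\omega$. It then shuffles the points. The input is within total variation distance $\Pr[S<\alpha n]\le e^{-\alpha n/4}<0.4$ of $\mathcal P^{\otimes n}$. So on input $\mathcal P^{\otimes n}$, the list contains a good estimate of each $\Pi_\omega$ with probability at least $1/2$. Average over $\omega$. ∎

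### 5.1 Proof of Theorem 1.3

**Part 1.** Take $m=\lfloor\sqrt d\rfloor$ blocks of $m$ coordinates, and set any remaining coordinates to zero. Under $\mathcal P$, each block is independently active with probability $1/K^2$. Active blocks have independent uniform entries $\pm K$, and inactive blocks are zero.

Let $s=\lfloor\frac12K^2\ln(1/(2\alpha))\rfloor$. For a set $\omega$ of $s$ blocks, let $\mathcal D_\omega$ be $\mathcal P$ conditioned on these blocks being inactive. This event has probability $(1-K^{-2})^s\ge e^{-2s/K^2}\ge2\alpha$. By Hoeffding's inequality, $\mathcal D_\omega$ is $K$-subgaussian. Its covariance is the projector onto the other blocks.

Distinct projectors are at distance at least $\sqrt{2m}>d^{1/4}$. Lemma 5.1 gives list size at least $\frac12\binom ms=d^{\Omega(s)}$.

**Part 2.** Fix an even $k\ge4$ with $k>8A\log(8\sqrt k)$. Let $s=\lfloor\log(1/(2\alpha))/\log(8\sqrt k)\rfloor$, so that $ks/4>A\log(1/\alpha)$ for small $\alpha$. Under $\mathcal P$, the coordinates are independent. Each is $0$ with probability $1/(k-1)$ and otherwise uniform on $\pm a$, where $a^2=(k-1)/(k-2)$. Thus each has variance $1$.

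For a set $T$ of $k$ coordinates, consider the event that exactly two of them vanish and that their sum is zero. Its probability is
$$\binom k2\frac1{(k-1)^2}\Big(1-\frac1{k-1}\Big)^{k-2}\binom{k-2}{k/2-1}2^{-(k-2)}\ge\frac1{8\sqrt k}.$$
Given this event, the coordinates in $T$ are exchangeable, sum to zero and have variance $(k-1)/k$. Their covariance is therefore $I-u_Tu_T^\top$, where $u_T=\mathbf 1_T/\sqrt k$.

Form $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates. In each group, greedily choose $f=\Omega_{k,s}(d^{k/2})$ subsets of size $k$ with pairwise intersections at most $k/2$. An index $\omega$ selects one subset per group, and $\mathcal D_\omega$ is $\mathcal P$ conditioned on the $s$ corresponding events. Then $\mathcal P\ge2\alpha\mathcal D_\omega$, and the covariance of $\mathcal D_\omega$ is a projector.

A balanced sign vector can be sampled by choosing a random perfect matching and giving each pair opposite signs, independently across pairs. Hoeffding's inequality, with variance proxy $2a^2\le3$, then shows that $\mathcal D_\omega$ is $2$-subgaussian.

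Distinct subsets in a group satisfy $\|u_Tu_T^\top-u_{T'}u_{T'}^\top\|_F^2\ge3/2$. So for any $\hat\Pi$ and any group, at most one $u_Tu_T^\top$ is at squared distance less than $3/8$ from the corresponding diagonal block of $I-\hat\Pi$. If $\|\hat\Pi-\Pi_\omega\|_F^2\le s/6$, then $\omega$ selects this subset in at least half of the groups. Lemma 5.1 applies with
$$\rho=\sqrt{s/6},\qquad\gamma\le2^sf^{-s/2}=O_{k,s}(d^{-ks/4}).\qquad∎$$

### 5.2 Proof of Theorem 1.7

Let $h\ge3$ be odd and $m=2^h$. Let $\mathcal P$ be the law of $x=((-1)^{f(a)})_{a\in\mathbb F_2^h}$, where $f$ is a uniformly random polynomial of degree at most $2$ over $\mathbb F_2$. We use standard facts about Reed–Muller and self-dual codes [MS77]. Up to sign, the support of $\mathcal P$ has $2^{h(h+1)/2}$ elements. Any two of them have inner product at most $m/2$ in absolute value. The coordinates of $x$ are $4$-wise independent.

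**Many heavy hyperplanes.** For $c$ in the support, let $\mathcal D_c$ be $\mathcal P$ conditioned on $\langle x,c\rangle=0$. Coordinatewise multiplication by $c$ preserves $\mathcal P$, so it suffices to study $c=\mathbf 1$.

Since $h$ is odd, the alternating form of $f$ has a nonzero radical vector $t$. Then $f(a+t)+f(a)$ is constant in $a$. Over the choice of the linear part of $f$, this constant is $1$ with probability $1/2$, and in that case $f$ is balanced. Hence $\mathcal P\ge\frac12\mathcal D_c$.

The law $\mathcal D_{\mathbf 1}$ is symmetric and invariant under the affine group, which is $2$-transitive on coordinates. So its covariance is $\frac m{m-1}$ times the projector onto $\mathbf 1^\perp$. After scaling all the laws by $\sqrt{(m-1)/m}$, we obtain $m^{\Omega(\log m)}$ projector covariances at pairwise distance at least $\sqrt{3/2}$.

**Moments.** By $4$-wise independence, $\mathbb E_{\mathcal P}(x^\top Qx-\mathrm{tr}\,Q)^2\le2\|Q\|_F^2$. So each $\mathcal D_c$ satisfies (1) with constant $4$.

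Next, $\mathbb E_{\mathcal P}\,x_{a_1}\cdots x_{a_{2q}}$ is $0$ or $1$. If it is $1$, the rows of the $h\times2q$ matrix with columns $a_j$ span a self-orthogonal code. They therefore lie in one of the at most $2^{q^2}$ self-dual codes of length $2q$.

In a self-dual code, the complement of an information set is again an information set. So the tuples $(a_j)$ belonging to one code form the graph of a bijection of $(\mathbb F_2^h)^q$. By Cauchy–Schwarz, the sum of $\prod_j|v_{a_j}|$ over these tuples is at most $\|v\|_2^{2q}$. Thus
$$\mathbb E_{\mathcal D_c}\langle x,v\rangle^{2q}\le2^{q^2+1}\|v\|_2^{2q}.$$
Lemma 5.1 with $d=m$ proves the second statement of the theorem.

**Large error.** Replace $x$ by $x\otimes\sigma$, where $\sigma\in\{\pm1\}^m$ is uniform and independent of $x$. Now $d=m^2$. The covariances are again projectors, at pairwise distance at least $\sqrt{3m/2}>d^{1/4}$. For a matrix $V$ with columns $v_j$, the Khintchine and Minkowski inequalities give
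$$\|x^\top V\sigma\|_{L^{2q}}^2\le2q\sum_j\|\langle x,v_j\rangle\|_{L^{2q}}^2.$$
So the moment bounds persist with a larger $C$, and Lemma 5.1 proves the first statement. ∎

## 6 Relevant Analytic Properties of Distributions

### 6.1 Hanson–Wright with a Random Center

**Lemma 6.1.** Let $x$ be centered and $K$-subgaussian with covariance $\Pi_*$, and let $\kappa=4c_0^2K^2$. Then $x$ can be coupled with a standard Gaussian $G\in\mathbb R^d$ and a random matrix $0\preceq\Gamma\preceq\kappa\Pi_*$ so that
$$xx^\top-\Gamma=\kappa\,\mathbb E[GG^\top-I\mid x,\Gamma].\tag{10}$$
In particular, $x$ has $\kappa$-bounded residual variance, and for all symmetric $Q$ and all $p\ge1$,
$$\big\|x^\top Qx-\langle\Gamma,Q\rangle\big\|_{L^{2p}}\le C_1\kappa\big(\sqrt p\,\|Q\|_F+p\|Q\|\big).$$

*Proof.* First work inside $V_*$. By Fact 3.1, $X=x/\sqrt\kappa$ satisfies $X\le_{cx}G/2$. Let $X_j$ be the conditional expectations of $X$ along an increasing sequence of finite $\sigma$-algebras that generate $\sigma(X)$. Then $X_j\to X$ almost surely, and $X_j\le_{cx}G/2$ by Jensen's inequality.

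Couple $X_j$ with $G$ by Fact 3.2, and put $\Gamma_j=\kappa(I-\mathrm{Cov}(G\mid X_j))$. Then $0\preceq\Gamma_j\preceq\kappa I$. Since $\mathbb E[G\mid X_j]=X_j$, every bounded continuous $\varphi$ satisfies
$$\mathbb E\Big[\varphi(X_j,\Gamma_j)\big(GG^\top-I-X_jX_j^\top+\Gamma_j/\kappa\big)\Big]=0.$$
The triples $(X_j,\Gamma_j,G)$ have uniformly bounded fourth moments. So a subsequence converges in law, and the identity passes to the limit. This proves (10) on $V_*$.

Extend $\Gamma$ by zero on $V_*^\perp$, and extend $G$ there by an independent Gaussian. The new blocks vanish on both sides of (10). The remaining claims follow from (10), Jensen's inequality, Fact 3.3 and $\mathrm{Var}(G^\top QG)\le2\|Q\|_F^2$. ∎

### 6.2 Labels Under Sampling: Proof of Lemma 4.2

Draw each inlier jointly with its label $\Gamma_i^*$, using Lemma 6.1 in case (a) and Definition 1.4 in case (b). Let $Z_i=x_ix_i^\top-\Gamma_i^*$, and set
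$$M_i^*=\mathbb E[\psi(G)\psi(G)^\top\mid x_i,\Gamma_i^*]\ \text{ in case (a)},\qquad M_i^*=\frac{\mathrm{vec}(Z_i)\,\mathrm{vec}(Z_i)^\top}{2\kappa^2}\ \text{ in case (b)}.$$
Then $(1,\Gamma_i^*,M_i^*)\in\mathcal C(x_i)$. In case (a), the functional $\Phi$ is the conditional expectation. In both cases $\mathbb EM_i^*\preceq I$.

Let $\mathcal I_0=\{i\in\mathcal I:\mathrm{tr}\,M_i^*\le1000N/\varepsilon\}$. Each of the following holds with probability at least $0.999$.

- $|\mathcal I_0|\ge(1-\varepsilon)|\mathcal I|$, by two applications of Markov's inequality.
- $\frac1{|\mathcal I|}\sum_{\mathcal I_0}M_i^*\preceq2I$, by Fact 3.4 applied to $M_i^*\mathbf 1[i\in\mathcal I_0]$.
- $0.99\,\Pi_*\preceq\bar\Gamma^*\preceq1.01\,\Pi_*$, by Fact 3.4 on $V_*$.
- $\frac1{|\mathcal I|}\sum_{\mathcal I}x_ix_i^\top\preceq2\Pi_*$, by Chebyshev's inequality in Frobenius norm. Here we use $\mathbb E\|x_ix_i^\top\|_F^2\le2\,\mathbb E\|\Gamma_i^*\|_F^2+2\,\mathbb E\|Z_i\|_F^2\le6\kappa^2d^2$ and $N\ge d^2/2$.

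A union bound completes the proof. ∎

## References

- [BK21] A. Bakshi, P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021. arXiv:2002.05139.
- [BKRTV24] A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani, A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. FOCS 2024. arXiv:2405.15084.
- [BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DHPT25] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025.
- [DKLPP23] I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia, T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. NeurIPS 2023. arXiv:2305.00966.
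- [DKS18] I. Diakonikolas, D. M. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [FB81] M. A. Fischler, R. C. Bolles. Random sample consensus. Comm. ACM 24, 1981.
- [HST26] D. M. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.
- [IK22] M. Ivkov, P. K. Kothari. List-decodable covariance estimation. STOC 2022. arXiv:2206.10942.
- [KKK19] S. Karmalkar, A. R. Klivans, P. K. Kothari. List-decodable linear regression. NeurIPS 2019. arXiv:1905.05679.
- [KS17] P. K. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.
- [Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- [MS77] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.
- [NRS01] G. Nebe, E. M. Rains, N. J. A. Sloane. The invariants of the Clifford groups. Des. Codes Cryptogr. 24, 2001.
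- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.
- [RY20] P. Raghavendra, M. Yau. List decodable subspace recovery. COLT 2020. arXiv:2002.03004.
- [SV09] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. 15, 2009.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
- [vH25] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
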